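# Spectrum and Learning Curve of the Mallows Kernel on Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mallows kernel is the standard universal kernel for rankings of $n$ items, but the size of its eigenvalues has been an open question. We determine the leading term of each of its Fourier matrices of bounded level as $n$ grows, under the usual scaling of the bandwidth. This term has rank one and an explicit eigenvalue. We then obtain the effective dimension and the learning curve. Given between $n^w$ and $n^{w+1}$ uniformly random rankings, kernel ridge regression learns exactly the polynomials of weight at most $w$, where a rank has weight one and a pairwise comparison has weight two. No choice of bandwidth or regularization does better.

## 1 Introduction

Rankings occur as inputs in the analysis of surveys and gene expression data (Jiao and Vert, 2015; Mania et al., 2018), in Bayesian optimization over orderings (Deshwal et al., 2022), and in the estimation of Shapley values (Mitchell et al., 2022). A ranking is an anti-symmetric pairwise relation, and the two common kernels are built from this relation. The Kendall kernel is the linear kernel on the comparison signs, and the Mallows kernel is the Gaussian kernel on them.

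The number of examples a kernel method needs is governed by the eigenvalues of its integral operator. On rankings, these are the eigenvalues of the Fourier matrices of the kernel. Mania et al. (2018) computed them for the Kendall kernel, proved that the Mallows kernel is universal, and introduced polynomial kernels lying between the two. They left open the description of the Fourier matrices of the Mallows and polynomial kernels. Two algebraic results are related. Zagier (1992) found the determinant of the Mallows matrix. Reiner, Saliola and Welker (2014) showed that the operators counting *disjoint* concordant pairs commute and have multiplicity-free ranges, which is a precursor of the rank-one structure found below. To our knowledge, neither the eigenvalue decay nor the learning curve of the Mallows kernel has been determined.

On the sphere and the hypercube, kernel regression learns one further polynomial degree for each further power of the dimension in the sample size (Ghorbani et al., 2021; Mei et al., 2022). A related barrier holds for general rotationally invariant kernels (Donhauser et al., 2021). These results do not supply the spectrum on rankings. The comparison signs are strongly dependent, and the degree turns out to be the wrong grading.

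Our approach has a parallel in Pahikkala et al. (2015). They observed that, under a symmetric measure, the operator of a swap-invariant pairwise kernel commutes with the symmetrizer and the anti-symmetrizer. Its effective dimension and regularization bias can therefore be studied one symmetry type at a time. We follow them in studying these two quantities, and work with functions of $m$ items, for which there is one symmetry type per partition of $m$. Our results are as follows:

- Each Fourier matrix of bounded level has rank one to leading order, and its eigenvalue is a multiple of the squared norm of an explicit symmetrized function (Theorem 3.4). The formula covers every kernel that is a nonnegative power series in the Kendall kernel.
- We identify the eigenspaces at every polynomial scale (Theorem 3.5 and Corollary 3.6) and find the effective dimension with its leading constant (Theorem 4.1).
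- We determine the learning curve for every target function, and prove that it cannot be improved by any bandwidth, polynomial kernel or regularization parameter, even one chosen from the data (Theorems 4.2 and 4.3).

The results concern uniformly distributed rankings and are asymptotic in $n$. We do not give exact formulas for finite $n$, nor treat the transitions at sample sizes between $n^w/\log n$ and $n^w$.

## 2 Preliminaries

Throughout, $n$ is sufficiently large. Constants may depend on fixed integers such as $w$ and $m$, and on the bandwidth parameter $\beta$ when it is declared fixed. We write $\mathfrak S_n$ for the symmetric group and $[n]_v$ for the set of $v$-tuples of distinct items. The space $L^2=L^2(\mathfrak S_n)$ carries the uniform probability measure.

**Definition 2.1 (Integral operator).** The integral operator of a kernel $K$ on $\mathfrak S_n$ is $(Tf)(\sigma)=\mathbb E_{\sigma'}K(\sigma,\sigma')f(\sigma')$. The reproducing kernel Hilbert space $\mathcal H(K)$ is the range of $T$, with $\|f\|_K^2=\langle f,T^{+}f\rangle$.

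By the Cauchy–Schwarz inequality,
$$\langle f,g\rangle^2\le \|f\|_K^2\,\langle g,Tg\rangle. \tag{1}$$
We write $K\succeq K'$ if $K-K'$ is positive semidefinite. This implies $\|f\|_K\le\|f\|_{K'}$, and it is preserved under multiplication by a kernel.

**Definition 2.2 (Levels and Fourier matrices).** Let $V_\lambda$ be the irreducible representation indexed by a partition $\lambda$, and let $d_\lambda$ be its dimension. For $\mu\vdash m$, the partition $\mu[n]=(n-m,\mu_1,\mu_2,\dots)$ has *level* $m$. The level-$m$ part of a representation of $\mathfrak S_n$ is the sum of its isotypic components of level $m$.

Relabeling the items decomposes $L^2$ as $\bigoplus_\lambda V_\lambda\otimes\mathbb R^{d_\lambda}$. If $K$ is invariant under relabeling, then $T=\bigoplus_\lambda \mathrm{Id}\otimes\widehat K(\lambda)$. The matrices $\widehat K(\lambda)$ are the *Fourier matrices* of $K$.

**Definition 2.3 (Symmetrizers).** For $\mu\vdash m$ with character $\chi^\mu$, let
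$$\mathbf S_\mu=\frac{d_\mu}{m!}\sum_{g\in\mathfrak S_m}\chi^\mu(g)\,g,$$
acting on functions of $m$ variables by permuting the variables. These orthogonal projections sum to the identity. For $m=2$ they are the symmetrizer and the anti-symmetrizer.

We use the following classical facts (Macdonald, 1995; for the last one see also Inglis et al., 1990).

**Theorem 2.4.**

1. For $\mu\vdash m$, we have $d_{\mu[n]}=\frac{d_\mu}{m!}n^m(1+O(1/n))$. Moreover, $\sum_{\mu\vdash m}d_\mu$ equals the number $\iota_m$ of involutions in $\mathfrak S_m$, the identity included.
2. The sum of all transpositions acts on $V_{\mu[n]}$ as a scalar $\binom n2-mn+O(1)$.
3. The functions on $[n]_m$ have levels at most $m$. Under $\mathfrak S_n\times\mathfrak S_m$, their level-$m$ part is $\bigoplus_{\mu\vdash m}V_{\mu[n]}\otimes V_\mu$.
4. Split $m=a+2b$ points into $a$ singletons and $b$ pairs. On the stabilizer of this splitting, take the character that is $-1$ on a swap within a pair and trivial on permutations of the singletons and of the pairs. It induces $\bigoplus V_\mu$, where $\mu\vdash m$ runs once over the partitions with exactly $a$ columns of odd length. Equivalently, $\mathrm{Sym}^aE\otimes\mathrm{Sym}^b(\Lambda^2E)$ is the sum of the corresponding Schur modules of a vector space $E$.

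We also need two results from probability.

**Theorem 2.5 (O'Donnell, 2014, Theorem 10.21).** A multilinear polynomial $g$ of degree at most $q$ in i.i.d. finitely supported variables satisfies $\|g\|_4\le C\|g\|_2$. The constant depends only on $q$ and the common distribution.

**Theorem 2.6 (Vershynin, 2012, Theorem 5.62).** Let $\Psi_1,\dots,\Psi_N$ be independent isotropic vectors in $\mathbb R^D$ with $|\Psi_i|^2=D\ge N$. Put $M=D^{-1}\mathbb E\max_i\sum_{j\ne i}\langle\Psi_i,\Psi_j\rangle^2$. Their Gram matrix $G$ satisfies
$$\mathbb E\|G/D-\mathrm{Id}\|\le C\sqrt{M\log N/D}.$$

## 3 Kernels on Rankings

Let $\sigma(i)$ be the position of item $i$. The comparison signs and centered ranks are
$$s_{ij}=\operatorname{sgn}(\sigma(i)-\sigma(j)),\qquad r_i=\frac1n\sum_j s_{ij}=\frac{2\sigma(i)-n-1}{n},$$
with $\operatorname{sgn}0=0$. The ranks run over an equally spaced grid $X_n\subset(-1,1)$ that is symmetric about zero.

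**Definition 3.1 (Kendall and Mallows kernels).** The Kendall kernel is
$$\tau(\sigma,\sigma')=\frac1{n(n-1)}\sum_{i\neq j}s_{ij}(\sigma)s_{ij}(\sigma').$$
A *profile* is a series $h(t)=\sum_k h_kt^k$ with $h_k\ge0$ and $\sum_kh_k=1$. It may depend on $n$. It defines the kernel $K_h=h(\tau)$ with operator $T_h=\sum_kh_kT_k$, where $T_k$ is the operator of $\tau^k$.

The Mallows kernel is $e^{-\nu d(\sigma,\sigma')}$, where $d$ counts discordant pairs. Its profile is
$$h(t)=e^{-\beta(1-t)},\qquad\beta=\nu\, n(n-1)/4.$$

Taking $1/\nu$ to be the median distance between rankings gives $\beta=1$. Polynomial kernels and mixtures of bandwidths are also of the form $K_h$ after normalization.

An anti-symmetric relation splits into a transitive and a cyclic part (Jiang et al., 2011). Define
$$c(x,y)=\operatorname{sgn}(x-y)-x+y,\qquad c_{ij}=c(r_i,r_j).$$
Then $s_{ij}=(r_i-r_j)+c_{ij}$, $\sum_ir_i=0$ and $\sum_jc_{ij}=0$. The cross terms in $\tau$ therefore vanish, which gives the following.

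**Lemma 3.2.** The Kendall kernel is the sum of the kernels
$$\tau_{\rm tr}=\frac2{n-1}\sum_ir_i(\sigma)r_i(\sigma'),\qquad \tau_{\rm cyc}=\frac1{n(n-1)}\sum_{i\ne j}c_{ij}(\sigma)c_{ij}(\sigma').\qquad\blacksquare$$

The two parts have coefficients of order $n^{-1}$ and $n^{-2}$, which suggests the following grading.

**Definition 3.3 (Weight).** A product of $a$ ranks and $b$ comparison signs, with repetitions allowed, has *weight* $a+2b$. Let $\mathcal F_w\subset L^2$ be the span of the products of weight at most $w$. Let $\Pi_w$ be the orthogonal projection onto it, and put $D_w=\dim\mathcal F_w$ and $D_{-1}=0$.

The space $\mathcal F_w$ is invariant under relabeling. As an example, $r_1r_2$, $r_1s_{23}$ and $s_{12}s_{34}$ all have degree two in the signs, but their weights are $2$, $3$ and $4$.

### 3.1 Spectral Analysis of Kernels on Rankings

For $m=a+2b$, define
$$\Phi_{a,b}(x_1,\dots,x_m)=x_1\cdots x_a\prod_{t=1}^bc(x_{a+2t-1},x_{a+2t}).$$
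Under the uniform probability measure on $(-1,1)^m$, its squared norm is $3^{-(a+b)}$.

**Theorem 3.4 (Fourier matrices).** Let $\mu\vdash m$ have $a$ columns of odd length. Put $b=(m-a)/2$ and $k=a+b=\mu_1+\mu_3+\mu_5+\cdots$. Then
$$A_\mu=\frac{2^a\,m!}{a!\,b!\,d_\mu}\,\|\mathbf S_\mu\Phi_{a,b}\|^2$$
is a positive rational number. Uniformly over all profiles, the largest eigenvalue of $\widehat K_h(\mu[n])$ is
$$k!\,h_k\,A_\mu\,n^{-m}+O(n^{-m-1}),$$
and all its other eigenvalues are $O(n^{-m-1})$. For the Mallows kernel, the leading term is $e^{-\beta}\beta^kA_\mu n^{-m}$.

The proof is in Section 5.2. The first values are:

| $\mu$ | $\emptyset$ | $(1)$ | $(2)$ | $(1,1)$ | $(3)$ | $(2,1)$ | $(1,1,1)$ |
|---|---|---|---|---|---|---|---|
| $k$ | 0 | 1 | 2 | 1 | 3 | 2 | 2 |
| $A_\mu$ | $1$ | $2/3$ | $4/9$ | $2/3$ | $8/27$ | $8/15$ | $4/15$ |

For instance, in terms of order statistics, the anti-symmetrization of $\Phi_{1,1}$ is $\pm(x_{(1)}-x_{(2)}+x_{(3)})/3$. Its squared norm is $1/45$, and the remaining $4/45$ belongs to the type $(2,1)$.

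The smaller eigenvalues also matter for learning. For example, all functions of one item's position lie in levels zero and one. The next theorem locates these eigenvalues.

**Theorem 3.5.** For each $w\ge0$ there is a constant $C$ such that, for every profile $h$:

1. If $g\perp\mathcal F_w$, then $\displaystyle\langle g,T_hg\rangle\le C\,n^{-(w+1)}\|g\|^2\sum_{k>w/2}h_k$.
2. If $f\in\mathcal F_w$ and $h_0,\dots,h_w>0$, then $\displaystyle\|f\|_{K_h}^2\le C\,n^w\|f\|^2\big/\min_{k\le w}h_k$.

The proof is in Section 5.3.

**Corollary 3.6.** Fix $\beta>0$, and let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of the Mallows operator. Then
$$\theta_i=\Theta(n^{-w})\quad\text{for }D_{w-1}<i\le D_w,\qquad D_w=\frac{\iota_w}{w!}\,n^w(1+O(1/n)).$$
The projection onto the first $D_w$ eigenfunctions differs from $\Pi_w$ by $O(n^{-1/2})$ in operator norm.

*Proof.* By the min–max principle, the two parts of Theorem 3.5 give $\theta_{D_w+1}=O(n^{-w-1})$ and $\theta_{D_w}=\Omega(n^{-w})$. Together with $\theta_1\le1$, this gives the orders of the eigenvalues.

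The component of a unit vector $f\in\mathcal F_w$ beyond the first $D_w$ eigenfunctions has squared norm at most $\theta_{D_w+1}\|f\|_{K_h}^2=O(1/n)$. The two projections have equal rank, so the last claim follows.

A product of weight at most $w$ that involves $w$ items uses each of them once. Up to sign there are $\binom nw\iota_w$ such products, and there are $O(n^{w-1})$ others. This bounds $D_w$ from above. Conversely, Theorem 3.4 supplies $\sum_{\mu\vdash w}d_{\mu[n]}$ eigenvalues of order $n^{-w}$, all of which must have index at most $D_w$. Now apply Theorem 2.4(1). $\blacksquare$

## 4 Error Bounds

Let $(\sigma_i,y_i)_{i\le N}$ be i.i.d., with $\sigma_i$ uniform and $\mathbb Ey_i^2\le1$. The regression function $f(\sigma)=\mathbb E[y\mid\sigma]$ is arbitrary and may depend on $n$. Kernel ridge regression returns
$$\hat f_{h,\eta}=\arg\min_{g\in\mathcal H(K_h)}\ \frac1N\sum_{i=1}^N(g(\sigma_i)-y_i)^2+\eta\|g\|_{K_h}^2,$$
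and its excess error is $\|\hat f_{h,\eta}-f\|^2$. We write $u\ll v$ for $u/v\to0$.

### 4.1 Effective Dimension

The effective dimension is $\mathcal D(\eta)=\sum_i\theta_i/(\theta_i+\eta)$. It is at most $1/\eta$ for any kernel of trace one. At polynomial scales, the Mallows kernel improves on this by only a constant factor.

**Theorem 4.1.** Fix $\beta>0$ and let $n^{-w-1}\ll\eta\ll n^{-w}$. Then the Mallows kernel satisfies
$$\eta\,\mathcal D(\eta)\to\mathbb P(Y_1+2Y_2>w),$$
where $Y_1$ and $Y_2$ are independent Poisson variables with means $2\beta/3$ and $\beta/3$.

*Proof.* By Corollary 3.6, $\eta D_w\to0$ and $\theta_{D_w+1}/\eta\to0$. Hence $\eta\mathcal D(\eta)=1-\sum_{i\le D_w}\theta_i+o(1)$.

The indices in $(D_{m-1},D_m]$ carry the leading eigenvalues of level $m$ and $O(n^{m-1})$ others. The others sum to $O(1/n)$. By Theorem 2.4(4), $\mathbf S_\mu\Phi_{a,b}=0$ unless $\mu$ has $a$ odd columns. So the leading eigenvalues for the partitions of $m=a+2b$ with $a$ odd columns sum, in the limit, to
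$$e^{-\beta}\beta^{a+b}\sum_\mu\frac{d_\mu}{m!}A_\mu=e^{-\beta}\beta^{a+b}\frac{2^a}{a!\,b!}\|\Phi_{a,b}\|^2=\mathbb P(Y_1=a,\,Y_2=b).$$
Summing over $a+2b\le w$ proves the claim. $\blacksquare$

### 4.2 Approximation Analysis

By universality, the Mallows hypothesis space contains every function of a ranking. The predictors obtained from polynomially many examples are much more limited.

Call $g\in\mathcal H(K_h)$ *admissible* for labels $y\in\mathbb R^N$ if no interpolant of the data in $\mathcal H(K_h)$ has smaller norm. The minimum-norm interpolant is admissible. So is every norm-regularized minimizer of a nonnegative loss that vanishes on exact predictions, which includes ridge regression and support vector machines without offset.

**Theorem 4.2.** Suppose $N\log N\ll n^{w+1}$. With probability tending to one over $\sigma_1,\dots,\sigma_N$, the inequality
$$\|g-\Pi_wg\|^2\le \frac{C}{n^{w+1}}\sum_{i=1}^Ny_i^2$$
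holds simultaneously for all profiles $h$, all $y\in\mathbb R^N$ and all admissible $g$. The constant depends only on $w$.

The proof is in Section 5.4.

### 4.3 Regularization Bias and the Learning Curve

The regularization bias is $\|\eta(T_h+\eta)^{-1}f\|^2$. For fixed $\beta$ and $n^{-w-1}\ll\eta\ll n^{-w}$, Corollary 3.6 shows that it equals $\|f-\Pi_wf\|^2+o(1)$. This bias accounts for the whole error of the optimally tuned method.

**Theorem 4.3 (Learning curve).** Suppose $n^w\ll N\ll n^{w+1}/\log n$. Then
$$\inf_{h,\ \eta>0}\|\hat f_{h,\eta}-f\|^2=\|f-\Pi_wf\|^2+o_{\mathbb P}(1).$$
The Mallows kernel with any fixed $\beta>0$ and $\eta=(Nn^w)^{-1/2}$ attains this value up to $o_{\mathbb P}(1)$.

The proof is in Section 5.5. In these ranges the median bandwidth is thus asymptotically optimal for every target. Even so, some very simple targets cannot be learned from any polynomial number of examples.

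**Corollary 4.4.** Let $f=\operatorname{sgn}(r_1)$, which records the half of the ranking that contains item 1. In the setting of Theorem 4.3, the optimal excess error converges in probability to $\big(4^{-j}\binom{2j}j\big)^2$, where $j=\lceil w/2\rceil$. This limit is asymptotic to $2/(\pi w)$ for large $w$.

*Proof.* By Lemma 5.3 below, $\mathbb E[\,\cdot\mid r_1]$ maps $\mathcal F_w$ onto the polynomials in $r_1$ of degree at most $w$. These lie in $\mathcal F_w$, so $\Pi_wf$ is the best such polynomial approximation of $f$. Its error converges to that of the Legendre expansion of the sign function.

Put $b_j=4^{-j}\binom{2j}j$. The Legendre coefficients of even degree vanish. The squared orthonormal coefficient of degree $2j-1$ is $(4j-1)b_j^2/(2j-1)^2=b_{j-1}^2-b_j^2$, so the tail telescopes. $\blacksquare$

In contrast, this target has squared norm at most $n^2$ for the Hamming kernel $\frac1n\sum_i\mathbf 1[\sigma(i)=\sigma'(i)]$. By (6) below, that kernel learns it as soon as $N\gg n^2$.

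## 5 Proofs

### 5.1 Three Lemmas on Tuples of Items

Let $\varphi$ be a function of $v$ distinct points of $X_n$. For $I=(i_1,\dots,i_v)\in[n]_v$, put $\varphi_I=\varphi(r_{i_1},\dots,r_{i_v})\in L^2$. Define
$$U_\varphi=\sum_{I\in[n]_v}\varphi_I\otimes\varphi_I,\qquad Q_\varphi(f)=\langle f,U_\varphi f\rangle=\sum_{I\in[n]_v}\langle f,\varphi_I\rangle^2.$$
Let $\Sigma_t\varphi$ be the function of $v-1$ points obtained by summing the $t$-th argument over the $n-v+1$ unoccupied grid points.

**Lemma 5.1.** If $f$ has level $j$, then $Q_\varphi(f)=0$ for $v<j$. Otherwise,
$$Q_\varphi(f)\le Cn^{v-j}\|\varphi\|_\infty^2\|f\|^2.$$

*Proof.* The span of the $\varphi_I$ is an equivariant image of the functions on $[n]_v$, so its levels are at most $v$. The positive operator $U_\varphi$ commutes with relabeling and has trace at most $n^v\|\varphi\|^2_\infty$. By Theorem 2.4(1), each of its eigenvalues on level $j$ has multiplicity $\Omega(n^j)$. $\blacksquare$

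**Lemma 5.2.** If $f$ has level $j<v$, then $Q_\varphi(f)\le\frac4n\sum_{t=1}^vQ_{\Sigma_t\varphi}(f)$.

*Proof.* On functions on $[n]_v$, let $E_t$ be the orthogonal projection that averages over the $t$-th coordinate. Classify the transpositions $g\in\mathfrak S_n$ by whether they move zero, one or two entries of a tuple. This gives
$$\sum_g(\mathrm{Id}-g)=(n-v+1)\sum_t(\mathrm{Id}-E_t)+R,\qquad\|R\|\le v^2.$$
By Theorem 2.4(2), every function $\alpha$ of level $j$ therefore satisfies
$$\sum_t\|E_t\alpha\|^2=\big(v-j+O(1/n)\big)\|\alpha\|^2. \tag{2}$$

Take $\alpha(I)=\langle f,\varphi_I\rangle$, which has level $j$ by equivariance, and use the counting norm. Then $\|\alpha\|^2=Q_\varphi(f)$. Summing over the unused items is the same as summing over the unoccupied positions, so $\|E_t\alpha\|^2=Q_{\Sigma_t\varphi}(f)/(n-v+1)$. The claim follows from (2). $\blacksquare$

A *monomial* in $x_1,\dots,x_v$ is a product of factors $x_i$ and $\operatorname{sgn}(x_i-x_j)$. The *degree* $\delta_i$ of $x_i$ is the number of factors containing it. The weight of the monomial is $\sum_i\delta_i$, and its *padded weight* is $\sum_i\max(\delta_i,1)$.

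**Lemma 5.3.** If $\varphi$ is a monomial, then $\Sigma_t\varphi=n\varphi'+\varphi''$ on distinct grid points. Here $\varphi'$ and $\varphi''$ are combinations of $O(1)$ monomials with coefficients $O(1)$. None of these monomials exceeds $\varphi$ in weight or padded weight. For those in $\varphi'$, the padded weight drops by at least one.

*Proof.* Cancel repeated pairs of sign factors, which increases no degree. Calling the summed variable $y$, write
$$\varphi=\pm\psi(x)\,y^a\prod_{i\in B}\operatorname{sgn}(y-x_i),\qquad|B|=b.$$
Sum over all $y\in X_n$ and subtract the terms $y=x_j$ with $j\notin B$. The terms with $j\in B$ vanish. Each subtracted term is a monomial in which the degree of $y$ has been transferred to $x_j$, so neither weight increases. These terms form $\varphi''$.

For the full sum, use the identity
$$\prod_{i\in B}\operatorname{sgn}(y-x_i)=\mathbf 1[b\text{ even}]+\sum_{i\in B}\operatorname{sgn}(y-x_i)\prod_{j\in B\setminus\{i\}}\operatorname{sgn}(x_i-x_j).$$
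It holds because both sides equal one for large $y$, have the same jumps, and take the midpoint value at each jump.

The first term contributes $O(n)\,\psi(x)$. Here $y$ has disappeared and no degree has increased, so the padded weight drops by at least one.

By the formula for sums of powers, $\frac1n\sum_{y\in X_n}y^a\operatorname{sgn}(y-x_i)$ is a polynomial in $x_i\in X_n$ of degree at most $a+1$, with bounded coefficients. So in the $i$-th term, the variable $y$, of degree $a+b\ge1$, disappears. The degree of $x_i$ grows by at most $-1+(b-1)+(a+1)=a+b-1$, and the other degrees are unchanged. Both weights therefore drop by at least one. $\blacksquare$

We also need a bound for high powers of $\tau$. Generate $\sigma'$ by sorting $n$ independent uniform variables. For fixed $\sigma$, the quantity $\tau(\sigma,\sigma')$ has mean zero, and changing one variable changes it by at most $4/n$. The bounded differences inequality gives $\mathbb E\tau^{2q}=O(n^{-q})$. Since $|\tau|\le1$, the Schur test yields
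$$\|T_k\|\le C_q\,n^{-q}\qquad\text{for all }k\ge2q. \tag{3}$$

### 5.2 Proof of Theorem 3.4

*The leading term.* Let $f$ be a unit vector of level $m$. By (3), the powers of $\tau$ from $2m+2$ onward contribute $O(n^{-m-1})$ in total to $\langle f,T_hf\rangle$.

Expand the remaining powers by Lemma 3.2, and group the index tuples by their pattern of equalities. This gives boundedly many terms
$$h_{a+b}\binom{a+b}a\Big(\frac2{n-1}\Big)^a\Big(\frac1{n(n-1)}\Big)^bQ_\varphi(f).$$
Here $\varphi$ arises from $\Phi_{a,b}$ by identifying variables, and it has $v\le a+2b$ arguments. The prefactor is $O(n^{-a-2b})$. Three kinds of terms are negligible:

- If $v<m$, the term vanishes by Lemma 5.1.
- If $m\le v<a+2b$, the term is $O(n^{-m-1})$ by Lemma 5.1.
- If $v=a+2b>m$, then $\varphi=\Phi_{a,b}$. Its sum over the whole grid in any one variable is zero, so $\|\Sigma_t\varphi\|_\infty=O(1)$. Lemmas 5.2 and 5.1 give $Q_\varphi(f)=O(n^{v-m-2})$, and the term is $O(n^{-m-2})$.

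Hence, in operator norm on level $m$,
$$T_h=n^{-m}\sum_{a+2b=m}h_{a+b}\binom{a+b}a2^a\,U_{\Phi_{a,b}}+O(n^{-m-1}). \tag{4}$$

*Rank one.* Fix $a+2b=m$ and write $\Phi=\Phi_{a,b}$. This function transforms under the character in Theorem 2.4(4). By parts (3) and (4) of that theorem, the span of the $\Phi_I$ contains $V_{\mu[n]}$ at most once, and only if $\mu$ has exactly $a$ odd columns. So for a given $\lambda=\mu[n]$, only one term of (4) contributes, and its Fourier matrix has rank at most one.

*The eigenvalue.* Let $P_\lambda$ denote the isotypic projection. Taking traces shows that the only possibly nonzero eigenvalue of $U_\Phi$ on this component is
$$\frac{n(n-1)\cdots(n-m+1)}{d_\lambda}\,\|P_\lambda\Phi_I\|^2,$$
for any fixed $I$.

The isotypic projections of $L^2$ are the same for permutations of items and of positions. The map $\varphi\mapsto\varphi_I$ is an isometry that commutes with permutations of positions. We may therefore compute $\|P_\lambda\Phi_I\|$ in the space of functions of $m$ distinct grid points, with the uniform probability measure. By Theorem 2.4(3), $P_\lambda$ acts there as $\mathbf S_\mu$ composed with the projection onto level $m$.

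The operators $E_t$ preserve levels, and $\|E_t\Phi\|=O(1/n)$. By (2), the part of $\Phi$ below level $m$ thus has norm $O(1/n)$. Replacing the grid average by an integral also costs $O(1/n)$, because the integrand is polynomial on each region where the variables have a fixed order. The eigenvalue of $U_\Phi$ is therefore
$$\frac{m!}{d_\mu}\|\mathbf S_\mu\Phi\|^2+O(1/n).$$
Substituting into (4) and applying Weyl's inequality gives both eigenvalue claims.

*The constant.* Integrals of rational polynomials over the ordered regions are rational, so $A_\mu$ is rational. To see that it is positive, write $p_\ell(x)=\sin\pi\ell x$ and $q_\ell(x)=\cos\pi\ell x$. The Fourier series of the sawtooth function gives
$$c=\sum_{\ell\ge1}\frac2{\pi\ell}\,(p_\ell\otimes q_\ell-q_\ell\otimes p_\ell).$$

Let $E=\mathbb R^m$, $u\in E$ and $\omega\in\Lambda^2E$. We define a bounded linear map $L:L^2(-1,1)\to E$ on the Fourier basis. Choose the images of finitely many $p_\ell,q_\ell$ with $\ell\ge2$ so that their terms in the series map to $\omega$. Send all other basis functions except $p_1$ to zero. Since $Lq_1=0$, we have $(L\otimes L)c=\omega$ whatever $Lp_1$ is. The function $x$ has a nonzero coefficient on $p_1$, so we can choose $Lp_1$ to make $Lx=u$.

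Now $L^{\otimes m}\Phi=u^{\otimes a}\otimes\omega^{\otimes b}$, and $L^{\otimes m}$ commutes with $\mathbf S_\mu$. If $\mathbf S_\mu\Phi=0$, then $\mathbf S_\mu$ would annihilate all these tensors, and hence their span $\mathrm{Sym}^aE\otimes\mathrm{Sym}^b(\Lambda^2E)$. By Theorem 2.4(4), this span contains a nonzero Schur module of type $\mu$, on which $\mathbf S_\mu$ is the identity. Thus $A_\mu>0$. $\blacksquare$

### 5.3 Proof of Theorem 3.5

*Part 1.* If $2k\le w$, the features of $\tau^k$ lie in $\mathcal F_w$, so $T_kg=0$. For $k\ge2w+2$, the required bound is (3). It remains to prove $\langle g,T_kg\rangle\le Cn^{-w-1}\|g\|^2$ for each of the finitely many other $k$.

The space $\mathcal F_w^\perp$ is invariant under relabeling, and $T_k$ preserves levels. We may therefore assume that $g$ has a single level $j$. Grouping index tuples by their equalities gives
$$\langle g,T_kg\rangle=(n(n-1))^{-k}\sum_\varphi Q_\varphi(g).$$
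The sum has boundedly many terms, and each $\varphi$ is a monomial of padded weight $2k$. Consider one with $v\ge j$ variables, as the others contribute zero. Applying Lemma 5.2 a total of $v-j$ times gives
$$Q_\varphi(g)\le Cn^{-(v-j)}\sum_\psi Q_\psi(g), \tag{5}$$
where $\psi$ ranges over the functions obtained by summing out $v-j$ variables of $\varphi$.

By Lemma 5.3, each $\psi$ is a sum of boundedly many monomials, each with a coefficient $O(n^p)$ and padded weight at most $2k-p$ for some $p\le v-j$. Monomials of weight at most $w$ can be deleted without changing $Q_\psi(g)$, since $g\perp\mathcal F_w$. The remaining ones have $p\le2k-w-1$, and hence
$$2p\le(v-j)+(2k-w-1).$$
Lemma 5.1, applied with $j$ variables, gives $Q_\psi(g)\le Cn^{(v-j)+2k-w-1}\|g\|^2$. By (5), $Q_\varphi(g)\le Cn^{2k-w-1}\|g\|^2$, as required.

*Part 2.* The space $\mathcal F_w$ has levels at most $w$, so it splits into boundedly many isotypic parts. We may assume that $f$ lies in one of them, of type $\lambda$ and level $j\le w$.

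Conditioning on the ranks $r_I$ of a tuple $I\in[n]_j$ averages over the relabelings that fix $I$. The operator $\sum_I\mathbb E[\,\cdot\mid r_I]$ is thus given by a central element of the group algebra. It acts on $V_\lambda$ as the scalar
$$z=\frac{|[n]_j|\cdot\dim V_\lambda^{\mathfrak S_{n-j}}}{d_\lambda}.$$
Since $V_\lambda$ occurs among the functions on $[n]_j$, we have $z\ge1$. With $g_I=\mathbb E[f\mid r_I]$, it follows that
$$f=z^{-1}\sum_Ig_I,\qquad\sum_I\|g_I\|^2=z\|f\|^2.$$

By Lemma 5.3, each $g_I$ is a combination of monomials in $r_I$ of weight at most $w$. Among such monomials, choose a basis $\mathcal B$ for their span as functions of $j$ distinct points of $(-1,1)$. The Gram matrix of $\mathcal B$ on the grid converges to its positive definite Gram matrix on $(-1,1)^j$. Hence
$$f=\sum_{\varphi\in\mathcal B}\sum_I\alpha_{\varphi,I}\,\varphi_I,\qquad\sum_{\varphi,I}\alpha_{\varphi,I}^2\le C\|f\|^2.$$

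Let $f'$ be the part of this sum in which $\varphi$ involves all $j$ variables. The omitted terms have levels below $j$, so $f$ is the level-$j$ projection of $f'$. This projection commutes with $T_h$, so $\|f\|_{K_h}\le\|f'\|_{K_h}$.

Consider a retained $\varphi$ with $a$ rank factors and $b$ sign factors. Distinct tuples $I$ give distinct coordinates in the tensor product feature map of $\tau_{\rm tr}^a\tau^b$. Therefore
$$K_h\succeq h_{a+b}\,\tau_{\rm tr}^a\,\tau^b\succeq h_{a+b}\,n^{-a-2b}\sum_I\varphi_I\otimes\varphi_I.$$
This gives $\|\sum_I\alpha_{\varphi,I}\varphi_I\|_{K_h}^2\le h_{a+b}^{-1}n^{a+2b}\sum_I\alpha_{\varphi,I}^2$. Since $a+2b\le w$, summing over the boundedly many $\varphi$ completes the proof. $\blacksquare$

### 5.4 Proof of Theorem 4.2

Put $k=\lfloor w/2\rfloor+1$, so that $2k\ge w+1$. We first bound the Gram matrix of $\tau^k$ from below. The use of hypercontractivity for this purpose follows Mei et al. (2022).

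*Fourth moments.* We claim that $\|p\|_4\le C\|p\|_2$ for every polynomial $p$ of degree at most $k$ in the signs.

Generate $\sigma$ by sorting independent uniform variables, and let $p=\sum_Sp_S$ be the Hoeffding decomposition. Only sets with $|S|\le2k$ occur. Up to the names of the variables, products of at most $k$ signs have finitely many possible components. Each $p_S$ therefore lies in a finite-dimensional space of bounded functions that does not depend on $n$, and so $\|p_S\|_\infty\le C\|p_S\|_2$.

The expectation of $p_{S_1}p_{S_2}p_{S_3}p_{S_4}$ vanishes if some index belongs to exactly one of the four sets. Otherwise it is at most $C\prod_t\|p_{S_t}\|_2$. Let $Z_i$ be independent, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. These variables have mean zero, variance one, and third and fourth moments at least one. Comparing term by term and applying Theorem 2.5 gives
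$$\mathbb Ep^4\le C\,\mathbb E\Big(\sum_S\|p_S\|_2\prod_{i\in S}Z_i\Big)^4\le C'\|p\|_2^4.$$

*The Gram matrix.* Apply Theorem 3.4 with $h(t)=t^k$ and $\mu=(k,k)$. It shows that $T_k$ has an eigenvalue $\theta=\Omega(n^{-2k})$ on a relabeling-invariant subspace of dimension $D=\Omega(n^{2k})$. This subspace lies in the range of $T_k$, so the fourth moment bound applies to it.

Let $\Psi(\sigma)\in\mathbb R^D$ list the values of an orthonormal basis of the subspace. This vector is isotropic. Its length is invariant under relabeling, which acts transitively on rankings, so $|\Psi(\sigma)|^2=D$.

Given $\sigma_i$, the variables $\langle\Psi(\sigma_i),\Psi(\sigma_j)\rangle^2/D$ with $j\ne i$ are independent, with mean one and bounded variance. Their sum $W_i$ has mean $N-1$ and variance $O(N)$. Thus
$$\mathbb E\max_iW_i\le N+\Big(\sum_i\operatorname{Var}W_i\Big)^{1/2}=O(N).$$
Since $N\log N\ll D$, Theorem 2.6 shows that the Gram matrix of the $\Psi(\sigma_i)$ is at least $(D/2)\,\mathrm{Id}$ with probability tending to one. Moreover, $\tau^k\succeq\theta\langle\Psi(\cdot),\Psi(\cdot)\rangle$. On this event, therefore, the Gram matrix of $\tau^k$ is at least $\gamma\,\mathrm{Id}$ for a constant $\gamma>0$.

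The kernel $\tau$ has unit diagonal. By the Schur product theorem, the same bound with the same $\gamma$ holds for all higher powers of $\tau$.

*All profiles at once.* Work on this event, and let $H=\sum_{\ell\ge k}h_\ell$. If $H=0$, then $\mathcal H(K_h)\subset\mathcal F_w$ and there is nothing to prove.

Otherwise the Gram matrix of $K_h$ is at least $\gamma H\,\mathrm{Id}$. An interpolant then exists, and every admissible $g$ satisfies $\|g\|_{K_h}^2\le|y|^2/(\gamma H)$. Put $g^\perp=g-\Pi_wg$. By (1) and Theorem 3.5(1),
$$\|g^\perp\|^4=\langle g,g^\perp\rangle^2\le\frac{|y|^2}{\gamma H}\cdot CHn^{-w-1}\|g^\perp\|^2.$$
The factor $H$ cancels, so the bound is uniform in the profile. $\blacksquare$

### 5.5 Proof of Theorem 4.3

By Markov's inequality, $|y|^2=O_{\mathbb P}(N)$. Theorem 4.2 then gives $\sup_{h,\eta}\|\hat f_{h,\eta}-\Pi_w\hat f_{h,\eta}\|=o_{\mathbb P}(1)$. Projecting onto $\mathcal F_w^\perp$ yields the lower bound
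$$\inf_{h,\eta}\|\hat f_{h,\eta}-f\|\ge\|f-\Pi_wf\|-o_{\mathbb P}(1).$$

For the upper bound we use the leave-one-out argument of Zhang (2003). Let $K$ be a kernel with unit diagonal, and put $\rho=N\eta$. Fit $N+1$ examples by minimizing the sum of squared residuals plus $\rho\|g\|_K^2$, and let $G$ be their Gram matrix. Leaving out example $i$ divides its residual by $\rho[(G+\rho\,\mathrm{Id})^{-1}]_{ii}$, which is at least $\rho/(1+\rho)$. By exchangeability and the optimality of the fit, every fixed $g\in\mathcal H(K)$ satisfies
$$\mathbb E(\hat f(\sigma)-y)^2\le\Big(1+\frac1\rho\Big)^2\Big(\mathbb E(g(\sigma)-y)^2+\eta\|g\|_K^2\Big). \tag{6}$$

Take the Mallows kernel with fixed $\beta$, $g=\Pi_wf$ and $\eta=(Nn^w)^{-1/2}$. Then $1/\rho=\sqrt{n^w/N}$, and Theorem 3.5(2) gives $\eta\|g\|_K^2=O(\sqrt{n^w/N})$. Also $\mathbb E(g(\sigma)-y)^2\le1$. Subtracting $\mathbb E(f(\sigma)-y)^2$ from both sides of (6) gives
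$$\mathbb E\|\hat f-f\|^2\le\|f-\Pi_wf\|^2+O\big(\sqrt{n^w/N}\big).$$

The difference $\|\hat f-f\|^2-\|f-\Pi_wf\|^2$ thus has mean at most $o(1)$. Its negative part is bounded by one and tends to zero in probability, by the lower bound. Hence the difference itself tends to zero in probability. $\blacksquare$
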